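\documentclass{article}
\usepackage[round]{natbib}
\usepackage[T1]{fontenc}
\usepackage[top=3cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\def\calx{\mathcal{X}}
\def\calc{\mathcal{C}}
\def\cald{\mathcal{D}}
\def\emp{\hat{\ell}}
\def\err{\ell}
\def\hnu{\hat{\nu}}
\def\I{\mathbb{I}}
\DeclareMathOperator*{\E}{E}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}
\newtheorem{lemma}{Lemma}

\title{A short proof of generalization for decoupled classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If each demographic group gets its own classifier, a small group may need to borrow training data from the others. Dwork, Immorlica, Kalai and Leiserson proved that borrowing with suitable weights approximately minimizes any monotonic, Lipschitz joint loss. We give a shorter proof of their theorem. It rests on one observation: a classifier that does at least as well as a competitor on the weighted sample must do so on the group's own sample or on the {\em pooled} sample. No concentration bound for the weighted sample is needed.

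The proof uses only Hoeffding's inequality for i.i.d.\ averages. It keeps the original constant, and it shows that the term of the original bound that measures differences between groups can be deleted.
\end{abstract}

\section{Introduction}

A prediction rule that serves one part of a population well may serve another badly. Where group membership may properly be used, one remedy is {\em decoupling} \citep{DIKL17,DIKL18}. For each group, one trains a list of classifiers, one for each number of positive classifications. One then picks a classifier from each list so as to minimize a {\em joint loss} that prices both inaccuracy and unfairness. Since a group may have few examples, its list is trained on the other groups' examples as well, with a reduced weight $\theta\in[0,1]$.

How well does the result do on fresh data? The main guarantee of \citet[Theorem 3]{DIKL17} is that, with probability at least $1-\delta$, the output $\hat c$ has joint loss
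\begin{equation}\label{eq:old}
L(\hat c)\le \min_{c\in\calc}L(c)+5RK\tau+R\sum_k\min\left(\frac{\tau}{\sqrt{\nu_k-\tau}},\,\Delta\right),
\end{equation}
where the minimum is read as $\Delta$ if $\nu_k\le\tau$. Here $\nu_1,\ldots,\nu_K$ are the group probabilities, $R$ is a Lipschitz constant, $\Delta$ bounds the differences between groups, and $\tau$ is roughly $\sqrt{\log|\calc|/n}$ for $n$ examples and a family $\calc$ of classifiers.

The original proof has two layers. The first is ordinary uniform convergence. The second analyzes the weighted sample. It conditions on the group sizes, applies a concentration inequality with unequal ranges, and minimizes the resulting bound over $\theta$ by calculus. It then takes a further union bound over the entries of the lists and converts the random group sizes back to probabilities.

In this paper we show that the first layer suffices. For every classifier,
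$$\text{weighted errors}=(1-\theta)\cdot(\text{errors in the group})+\theta\cdot(\text{errors on everyone}).$$
So the learned classifier does at least as well as any competitor with the same number of positives, either within the group or on everyone. Both are unweighted comparisons, which uniform convergence already covers. In the first case borrowing has cost nothing. In the second it has raised the group's error rate by at most $\tau+\Delta$. But the joint loss counts a group's errors in proportion to its size, and the algorithm borrows only for groups whose share of the sample is at most $\tau/\Delta$. Either way, each group contributes $O(R\tau)$.

\smallskip
\noindent
{\bf Remark.} We study the analysis of decoupling, and take no position on when it is lawful or wise. We also do not need, or reprove, the per-group error estimates in Lemmas 3 and 4 of \citet{DIKL17}. They have a use of their own, discussed in Section \ref{sec:discussion}.

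\smallskip
In summary, we obtain: (a) a short, self-contained proof of (\ref{eq:old}), for the same algorithm and under the same hypotheses, (b) the same inequality without its last term, and against the best {\em decoupled} classifier, and (c) a guarantee for weights chosen from the data in any manner.

\subsection{Related Work}

The model, the algorithm and the bound (\ref{eq:old}) are due to \citet{DIKL17}, whose numbering we use; the conference version is \citet{DIKL18}. We also keep their idea of comparing the optimum with the candidate that has the same number of positives in each group. We know of no proof of (\ref{eq:old}) other than theirs. \citet{ULP19} and \citet{WHDC20} study the related question of when separate classifiers benefit the groups.

Minimizing a weighted sum of source and target errors was analyzed by \citet{BCKPW07} and \citet{BBCKPV10}. They too prove concentration for the weighted sum and then optimize the weight, and they already find that the best weight on the source vanishes once the target sample is large enough. Lemma \ref{lem:small} below is the easy half of that threshold phenomenon, which also appears in Lemma 4 of \citet{DIKL17}. \citet{ACM23} give bounds that hold uniformly over much more general weights.

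Our tools are standard. The observation about convex combinations is the elementary fact behind scalarization in multi-objective optimization \citep[Section 4.7]{BV04}. Measuring a group's deviations in terms of its empirical size is common in multi-group learning \citep[see, e.g.,][]{TH21}. What we add is the use of the first fact, with the in-group and pooled errors as the two objectives, to dispense with the weighted analysis.

\section{Preliminaries}

The example space $\calx$ is partitioned into groups $\calx_1,\ldots,\calx_K$. Labels lie in $\{0,1\}$, and $\calc$ is a finite nonempty family of classifiers $c:\calx\to[0,1]$. For $\vec c\in\calc^K$, the {\em decoupled classifier} $\gamma_{\vec c}$ agrees with $c_k$ on $\calx_k$. These form a set $\gamma(\calc)\supseteq\calc$.

The sample $(x_1,y_1),\ldots,(x_n,y_n)$ is i.i.d.\ from a distribution $\cald$. It has $n_k$ points in group $k$ and $n_{-k}=n-n_k$ outside it. Each group has a true and an empirical size, profile and error:
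\begin{align*}
\nu_k&=\Pr[x\in\calx_k], & \hnu_k&=n_k/n,\\
p_k(c)&=\E\bigl[c(x)\,\I[x\in\calx_k]\bigr], & \hat p_k(c)&=\frac1n\sum_{i:x_i\in\calx_k}c(x_i),\\
\err_k(c)&=\E\bigl[|y-c(x)|\bigm| x\in\calx_k\bigr], & \emp_k(c)&=\frac1{n_k}\sum_{i:x_i\in\calx_k}|y_i-c(x_i)|.
\end{align*}
We set $\err_k=0$ if $\nu_k=0$, and $\emp_k=0$ if $n_k=0$. The {\em pooled} errors are $\err=\sum_k\nu_k\err_k$ and $\emp=\sum_k\hnu_k\emp_k$.

We use one outside result \citep{H63}: the average of $n$ i.i.d.\ variables with values in an interval of length 1 differs from its mean by more than $t>0$ with probability at most $2e^{-2nt^2}$.

\smallskip
\noindent
{\bf Notation.} We write $\I[\cdot]$ for an indicator and $a_+=\max(a,0)$. Throughout, $\delta\in(0,1)$ and
$$\tau=\sqrt{\frac2n\log\frac{8|\calc|(n+K)}{\delta}}.$$

\section{Joint loss and monotonicity}

A {\em joint loss} is a real function $L(u,p)$ of a vector $u\in[0,1]^K$ of group errors and a profile $p\in[0,1]^K$. As in the proof of Theorem 3 of \citet{DIKL17}, the true and empirical joint losses of a decoupled classifier are the values of this function at its true and empirical statistics:
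$$L(\gamma_{\vec c})=L\bigl(\langle\err_k(c_k)\rangle_k,\langle p_k(c_k)\rangle_k\bigr),\qquad
\hat L(\gamma_{\vec c})=L\bigl(\langle\emp_k(c_k)\rangle_k,\langle\hat p_k(c_k)\rangle_k\bigr).$$
Their two hypotheses on $L$ are the following.

\begin{definition}
$L$ is {\em monotonic} if it is nondecreasing in each $u_k$. It is {\em $R$-Lipschitz} if, for all $u,v,p,q\in[0,1]^K$,
\begin{equation}\label{eq:lip}
|L(u,p)-L(v,q)|\le R\sum_k\bigl(\nu_k|u_k-v_k|+|p_k-q_k|\bigr).
\end{equation}
\end{definition}

For instance, with two groups, $\nu_1u_1+\nu_2u_2+|p_1-p_2|$ is monotonic and 1-Lipschitz. It charges for errors and for unequal numbers of positives.

\section{Minimizing joint loss on training data}

For each group $k$, the sample divides $\calc$ into {\em slices} $\calc_{kP}=\{c\in\calc\mid\hat p_k(c)=P\}$. Algorithm \ref{alg} obtains a candidate from every slice and returns the best combination.

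\begin{algorithm}[ht]
\caption{The decoupling procedure of \citet{DIKL17}, with learner $T$.}\label{alg}
\begin{algorithmic}[1]
\For{$k=1,\ldots,K$}
\State $C_k\gets$ one classifier from each nonempty slice $\calc_{kP}$, chosen by $T$
\EndFor
\State \textbf{return} $\hat c=\gamma_{\vec c}$, where $\vec c\in C_1\times\cdots\times C_K$ has least $\hat L(\gamma_{\vec c})$
\end{algorithmic}
\end{algorithm}

\begin{observation}[\citealp{DIKL17}, Theorem 2]
If $L$ is monotonic and $T$ minimizes $\emp_k$ on each slice, then $\hat c$ minimizes $\hat L$ over $\gamma(\calc)$.
\end{observation}

Their argument is to replace each component of an optimal classifier by the candidate from its slice. The profile stays the same and no error increases. We shall make the same exchange, now allowing for sampling error and for borrowed data.

\section{Generalization and transfer learning}

\begin{theorem}\label{thm}
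Let $L$ be monotonic and $R$-Lipschitz, and assume that
\begin{equation}\label{eq:delta}
\bigl|(\err_j(c)-\err_j(c'))-(\err_k(c)-\err_k(c'))\bigr|\le\Delta
\qquad\text{for all $j,k\le K$ and $c,c'\in\calc$.}
\end{equation}
Run Algorithm \ref{alg} with the learner $T$ of Section \ref{sec:T}. With probability at least $1-\delta$, its output satisfies
$$L(\hat c)\le\min_{c\in\gamma(\calc)}L(c)+5RK\tau.$$
When $K$ is constant, the running time is polynomial in $n$ and in the time taken by the optimizer over $\calc$.
\end{theorem}

This implies (\ref{eq:old}), because $\calc\subseteq\gamma(\calc)$ and the last term of (\ref{eq:old}) is nonnegative. The running time is counted as in the original: $L$ and the classifiers can be evaluated efficiently, and numbers of positives are integers, so that group $k$ has at most $n_k+1$ slices. The loss bound does not use integrality. An implementation note in Appendix \ref{ap:proofs} removes it from the running time too.

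\subsection{The transfer learner $T$}\label{sec:T}

The learner is that of \citet[Section 6.1]{DIKL17}. On each slice $\calc_{kP}$, it calls an exact optimizer to minimize the weighted error
$$W_k(c)=\sum_{i:x_i\in\calx_k}|y_i-c(x_i)|+\theta_k\sum_{i:x_i\notin\calx_k}|y_i-c(x_i)|.$$
The weight $\theta_k$ is a minimizer over $[0,1]$ of
$$f_k(\theta)=\frac{\tau\sqrt{n(n_k+\theta^2n_{-k})}+\theta n_{-k}\Delta}{n_k+\theta n_{-k}},$$
and may be anything in $[0,1]$ if $n_k=0$. This is their function $f$, at the confidence parameter $\delta/(4(n+K))$ used for their theorem. For us it serves only to specify the algorithm.\footnote{The proof uses only $f_k(\theta_k)\le f_k(0)$, so $\theta_k$ need not be computed exactly. Computing it exactly is also cheap: for $n_k,n_{-k}>0$, an interior minimizer solves the quadratic equation $\Delta^2(n_k+\theta^2n_{-k})=n\tau^2(1-\theta)^2$.}

Say that group $k$ {\em borrows} if $\theta_kn_{-k}>0$. All we need to know about the weights is that only small groups borrow.

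\begin{lemma}\label{lem:small}
If group $k$ borrows, then $\hnu_k\Delta\le\tau$.
\end{lemma}
\begin{proof}
We may assume $n_k>0$. Dropping $\theta^2n_{-k}$ from the square root gives
$$f_k(0)\ge f_k(\theta_k)\ge\frac{n_kf_k(0)+\theta_kn_{-k}\Delta}{n_k+\theta_kn_{-k}}.$$
Hence $\Delta\le f_k(0)=\tau/\sqrt{\hnu_k}\le\tau/\hnu_k$.
\end{proof}

Two more lemmas are needed. They are proved, along with the theorem, in Appendix \ref{ap:proofs}. The first is the only probabilistic step, and it involves neither weights nor slices.

\begin{lemma}\label{lem:uniform}
With probability at least $1-\delta$, for all $k\le K$ and $c\in\calc$, each of
$$|\hnu_k-\nu_k|,\qquad|\hat p_k(c)-p_k(c)|,\qquad|\emp(c)-\err(c)|,\qquad\hnu_k|\emp_k(c)-\err_k(c)|$$
is at most $\tau/2$.
\end{lemma}

Call such a sample {\em good}. The second lemma is the observation from the introduction. Let $b_k=\hnu_k(\tau+\Delta)$ if group $k$ borrows, and $b_k=0$ otherwise.

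\begin{lemma}\label{lem:either}
Assume (\ref{eq:delta}). On a good sample, for any $\theta_k\in[0,1]$ and any $c,c^*\in\calc$ with $W_k(c)\le W_k(c^*)$,
$$\hnu_k\bigl(\emp_k(c)-\err_k(c^*)\bigr)\le\tau/2+b_k.$$
\end{lemma}

\subsection{Discussion: what the weights contribute}\label{sec:discussion}

The choice of weights enters the loss bound only in its final step. Before that step, the proof shows that on every good sample, for all $\theta_1,\ldots,\theta_K\in[0,1]$ at once,
\begin{equation}\label{eq:any}
L(\hat c)\le\min_{c\in\gamma(\calc)}L(c)+3RK\tau+R\sum_kb_k.
\end{equation}
Since $\sum_kb_k\le\tau+\Delta$, this gives a guarantee for weights tuned on the training sample itself, for example by cross-validation.

The bound (\ref{eq:any}) is smallest when no group borrows. Thus Theorem \ref{thm}, like (\ref{eq:old}), says that borrowing does little harm to the joint loss, and does not say that it helps. The reason is the factor $\nu_k$ in (\ref{eq:lip}), which discounts the small groups that stand to gain. Their gain shows up in the unweighted errors $\err_k$, the subject of Lemmas 3 and 4 of \citet{DIKL17}. The original proof discards the factor $\nu_k$ when it applies those lemmas. Retaining it would also lead to a bound of order $RK\tau$, though still by way of the weighted analysis.

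\section{Conclusions}

The generalization theorem for decoupled classifiers follows from uniform convergence of ordinary averages. A weighted objective lies between the in-group and pooled objectives, so its minimizer inherits a guarantee from one of the two. The weights matter only in that large groups do not borrow.

\begin{thebibliography}{99}

\bibitem[Awasthi et~al.(2023)]{ACM23}
P.~Awasthi, C.~Cortes, and M.~Mohri.
Best-effort adaptation. arXiv:2305.05816, 2023.

\bibitem[Ben-David et~al.(2010)]{BBCKPV10}
S.~Ben-David, J.~Blitzer, K.~Crammer, A.~Kulesza, F.~Pereira, and J.~Wortman Vaughan.
A theory of learning from different domains. {\em Machine Learning}, 79:151--175, 2010.

\bibitem[Blitzer et~al.(2007)]{BCKPW07}
J.~Blitzer, K.~Crammer, A.~Kulesza, F.~Pereira, and J.~Wortman.
Learning bounds for domain adaptation. In {\em Advances in Neural Information Processing Systems}, 2007.

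\bibitem[Boyd and Vandenberghe(2004)]{BV04}
S.~Boyd and L.~Vandenberghe.
{\em Convex Optimization}. Cambridge University Press, 2004.

\bibitem[Dwork et~al.(2017)]{DIKL17}
C.~Dwork, N.~Immorlica, A.~T. Kalai, and M.~Leiserson.
Decoupled classifiers for fair and efficient machine learning. arXiv:1707.06613, 2017.

\bibitem[Dwork et~al.(2018)]{DIKL18}
C.~Dwork, N.~Immorlica, A.~T. Kalai, and M.~Leiserson.
Decoupled classifiers for group-fair and efficient machine learning. In {\em Conference on Fairness, Accountability and Transparency}, PMLR 81:119--133, 2018.

\bibitem[Hoeffding(1963)]{H63}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables. {\em Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem[Tosh and Hsu(2021)]{TH21}
C.~Tosh and D.~Hsu.
Simple and near-optimal algorithms for hidden stratification and multi-group learning. arXiv:2112.12181, 2021.

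\bibitem[Ustun et~al.(2019)]{ULP19}
B.~Ustun, Y.~Liu, and D.~Parkes.
Fairness without harm: decoupled classifiers with preference guarantees. In {\em International Conference on Machine Learning}, 2019.

\bibitem[Wang et~al.(2020)]{WHDC20}
H.~Wang, H.~Hsu, M.~Diaz, and F.~P. Calmon.
To split or not to split: the impact of disparate treatment in classification. arXiv:2002.04788, 2020.

\end{thebibliography}

\appendix

\section{Proofs}\label{ap:proofs}

\begin{proof}[Proof of Lemma \ref{lem:uniform}]
The four quantities are the distances between the sample average and the mean of
$$\I[x\in\calx_k],\qquad c(x)\,\I[x\in\calx_k],\qquad|y-c(x)|,\qquad\bigl(|y-c(x)|-\err_k(c)\bigr)\I[x\in\calx_k].$$
The first three functions take values in $[0,1]$. The last has mean zero and takes values in $[-\err_k(c),1-\err_k(c)]$. There are at most $4K|\calc|$ functions in all, so by Hoeffding's inequality the failure probability is at most $8K|\calc|e^{-n\tau^2/2}=\delta K/(n+K)\le\delta$.
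\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:either}]
If $\hnu_k\emp_k(c)\le\hnu_k\emp_k(c^*)$, we are done, since $\hnu_k\emp_k(c^*)\le\hnu_k\err_k(c^*)+\tau/2$.

Otherwise $c$ has strictly more in-group error than $c^*$ but no more weighted error. So group $k$ borrows, and the identity
$$W_k/n=(1-\theta_k)\,\hnu_k\emp_k+\theta_k\,\emp$$
forces $\emp(c)\le\emp(c^*)$. Hence $\err(c)-\err(c^*)\le\tau$. Averaging (\ref{eq:delta}) over $j$ with weights $\nu_j$ gives
$$\err_k(c)-\err_k(c^*)\le\err(c)-\err(c^*)+\Delta\le\tau+\Delta.$$
Multiply by $\hnu_k$ and add $\hnu_k(\emp_k(c)-\err_k(c))\le\tau/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm}]
By Lemma \ref{lem:uniform}, we may assume the sample is good. For all $u,v,p,q\in[0,1]^K$,
\begin{equation}\label{eq:oneside}
L(u,p)-L(v,q)\le R\sum_k\Bigl(\hnu_k(u_k-v_k)_++|p_k-q_k|+\frac\tau2\Bigr).
\end{equation}
Indeed, raising each $u_k$ to $\max(u_k,v_k)$ cannot decrease $L$. Then apply (\ref{eq:lip}), and use $\nu_k\le\hnu_k+\tau/2$ and $(u_k-v_k)_+\le1$.

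Let $\gamma_{\vec c^{\,*}}$ minimize $L$ over $\gamma(\calc)$, and let $c_k\in C_k$ be the candidate from the slice containing $c_k^*$. Then $W_k(c_k)\le W_k(c_k^*)$, so Lemma \ref{lem:either} applies. Also $\hat p_k(c_k)=\hat p_k(c_k^*)$ is within $\tau/2$ of $p_k(c_k^*)$. Therefore
\begin{align*}
L(\hat c)-\hat L(\hat c)&\le\tfrac32RK\tau&&\text{by (\ref{eq:oneside}), as the sample is good,}\\
\hat L(\hat c)-\hat L(\gamma_{\vec c})&\le0&&\text{by the choice of $\hat c$,}\\
\hat L(\gamma_{\vec c})-L(\gamma_{\vec c^{\,*}})&\le\tfrac32RK\tau+R\textstyle\sum_kb_k&&\text{by (\ref{eq:oneside}) and Lemma \ref{lem:either}.}
\end{align*}
The three lines add up to (\ref{eq:any}). Lemma \ref{lem:small} gives $b_k\le(\hnu_k+1)\tau\le2\tau$, so the excess loss is at most $5RK\tau$.

With at most $n_k+1$ slices for group $k$, the algorithm calls the optimizer at most $n+K$ times and evaluates $\hat L$ at most $(n+1)^K$ times.
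\end{proof}

\noindent
{\bf Implementation note.} Classifiers with fractional outputs may realize more than $n_k+1$ values of $\hat p_k$. To keep the number of optimizer calls at most $n+K$, define the slices by the value of $\lfloor n\hat p_k(c)\rfloor$ and optimize over these. Nothing changes for integer counts. In general, the only change in the proof is that $\hat p_k(c_k)$ and $\hat p_k(c_k^*)$ may differ by up to $1/n$. As $\tau\ge\sqrt{2\log(16)/n}\ge2/n$, this adds at most $\frac12RK\tau$ to (\ref{eq:any}). Moreover $\sum_kb_k\le\frac32K\tau$: for $K\ge2$ the sum is at most $(K+1)\tau$, and for $K=1$ no group borrows. The excess loss is thus still at most $(3+\frac12+\frac32)RK\tau=5RK\tau$.

\end{document}
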